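# STEP-LENGTH ALGORITHMS WITH THE COMPLEXITY EXPONENTS OF HIGHER-ORDER METHODS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the usual step-length algorithms, steepest descent may need a number of iterations of order $\varepsilon^{-2}$ to reduce the gradient norm to $\varepsilon$, however smooth the objective is. We show that in fixed dimension the direction is not the cause. The objective may be nonconvex; it is bounded below, its Hessian is bounded, and the smoothness constants are known. If the Hessian is Lipschitz, a deterministic Armijo-type rule along the exact negative gradient needs $\varepsilon^{-3/2}$ iterations, up to a power of $\log(1/\varepsilon)$ that depends on the dimension. If the third derivative is Lipschitz, the exponent falls to $4/3$ in expectation, provided that we allow a random perturbation of the direction, of vanishing relative size, and one backward trial step. These are the exponents of second- and third-order regularization methods, yet no derivative beyond the first is computed or estimated. In dimension at least two, neither exponent can be improved by any method whose steps satisfy a sufficient decrease test with a linear forcing function and do not cross ridges.

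**Keywords:** Nonlinear programming, forcing function, step-length algorithm, steepest descent, worst-case complexity.

## 1. INTRODUCTION

Let $\varphi$ be a smooth function on an open set $D\subset\mathbb R^n$, with gradient $g$, Hessian $H$ and third derivative $T$. A line-search method for

$$\min\{\varphi(x)\mid x\in D\}$$

produces points $x_{k+1}=x_k-\alpha_ks_k$. We normalize $\|s_k\|=1$, and ask how many iterations are needed to obtain $\|g(x_k)\|\le\varepsilon$.

Djuranović-Miličić [8] replaced the directional derivative in Armijo's test by a forcing function $\sigma$ of the gradient norm:

$$\varphi(x_k)-\varphi(x_k-\alpha_ks_k)\ge|\alpha_k|\,\sigma(\|g(x_k)\|).\tag{1}$$

She proved stationarity of accumulation points, gave a rate estimate for strongly convex functions, and reported experiments in curved and singular valleys. The experiments keep the gradient direction and change only the step-length algorithm. They raise the question of how much such a change can gain.

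Plain backtracking in (1) does not improve the exponent. Take $\sigma(t)=t/2$ and $\varphi(u,y)=y^2/2-\varepsilon u$, where $2\sqrt2\,\varepsilon$ is a negative power of two, and start at $y=\varepsilon$. Steepest descent with repeated halving from $\alpha=1$ then coincides with exact line search. The variable $y$ alternates in sign, the gradient norm stays at $\sqrt2\,\varepsilon$, and $\varphi$ decreases by only $2\varepsilon^2$ per iteration.

The order $\varepsilon^{-2}$ for steepest descent is studied in [6] and [10]. If only the gradient is Lipschitz, no method improves on it by more than logarithms in any fixed dimension $n\ge6$ [14]. With Lipschitz second or third derivatives, momentum gives the dimension-free exponents $7/4$ and $5/3$ [5]. Regularized Taylor models give $3/2$ [13] and $4/3$ [4]. In fixed dimension these models can be built from differences of gradients; see [1] for the dependence on $n$. All these methods change the direction substantially. For convex functions, acceleration by step lengths alone is known [2]. We know of no published exponent below 2 for steepest descent on the nonconvex classes considered here.

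We prove the following results for fixed $n$.

- **Theorem 1.** For a Lipschitz Hessian, exact steepest descent attains the exponent $3/2$. It uses test (1) and a predetermined periodic list of trial steps.
- **Theorem 2.** For a Lipschitz third derivative, a randomized variant attains $4/3$ in expectation. Its steps deviate from the gradient line by an angle tending to zero with $\varepsilon$, and some may go backwards along that line.
- **Theorem 3.** For $n\ge2$, no smaller exponents are possible under (1) with $\sigma(t)=\delta t$, whatever the directions, unless the steps cross ridges.

Two ingredients have earlier sources. Nested sequences of long and short steps occur in telescopic integrators [9], and in the method of Kelner et al. [12] for sums of non-interacting strongly convex functions. Random directions were used to find third-order descent by Anandkumar and Ge [3], who compute the Hessian and the third derivative. We show that nested steps satisfy a descent test under a changing, indefinite Hessian. We also use them to give isotropic noise the shape needed to detect the third derivative.

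**Definition 1.** Let $p\in\{2,3\}$. A problem with starting point $x_0$ belongs to the class $\mathcal C_p$ if $\varphi_*=\inf\varphi$ is finite and the following holds for every $x\in D$ with $\varphi(x)\le\varphi(x_0)$. The closed unit ball about $x$ lies in $D$, and on this ball $\|H\|\le1$ and the $p$-th derivative of $\varphi$ is 1-Lipschitz.

Norms of derivatives are operator norms. The constants 1 are a normalization. If $\|H\|\le L_1$ and the $p$-th derivative is $L_p$-Lipschitz on $\mathbb R^n$, we pass to $\varphi(\rho x)/(L_1\rho^2)$ with $\rho^{p-1}=L_1/L_p$. The leading term of our bounds then becomes $(\varphi(x_0)-\varphi_*)L_p^{1/p}\varepsilon^{-(p+1)/p}$. The constant $L_1$ enters only the logarithm and the threshold on $\varepsilon$.

**Definition 2.** A step from $x$ to $x'$ *crosses no ridge* if $\varphi\le\varphi(x)$ on the segment $[x,x']$.

## 2. A MODIFIED STEP-LENGTH ALGORITHM AND ITS COMPLEXITY

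Throughout this section the problem belongs to $\mathcal C_p$, and $\varepsilon\le\varepsilon_0(n)$ is sufficiently small. Put

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad r=\varepsilon^{1/p}.$$

An iteration at $x$ stops the method if $g=g(x)$ has norm at most $\varepsilon$. Otherwise it receives a *trial number* $t\ge0$ and a vector $v$ with $\|v-g\|\le\|g\|/\ell$, and sets $s=v/\|v\|$. A real number $\alpha$ *passes* if

$$\varphi(x)-\varphi(x-\alpha s)\ge\tfrac12|\alpha|\,\|g\|.$$

This is (1) with $\sigma(t)=t/2$. The step length is chosen as follows.

**(S1)** If $r$ passes, take $\alpha=r$. Otherwise, if $p=3$ and $-3r$ passes, take $\alpha=-3r$. These are the *long steps*.

**(S2)** If no long step is taken, take the first of the numbers $2^{-i}\min\{t\|v\|,r\}$, $i=0,1,\dots$, that passes.

Since $\langle g,s\rangle\ge0.99\|g\|$ and $\|H\|\le1$, every $\alpha\in[0,\varepsilon/2]$ passes. So the iteration is well defined, and it costs one gradient and $O(\ell)$ function values.

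A *pattern* is a sequence $t_1\le\dots\le t_{d+1}$ of powers of two in $[1/32,1/\varepsilon]$, with $0\le d\le n$. It determines finite sequences of trial numbers, called *words*:

$$W_0=\text{the empty word},\qquad W_j=W_{j-1}\,(t_j\,W_{j-1})^{\ell^2}\quad(1\le j\le d).$$

The exponent denotes repetition, and letters are distinguished by their indices. Every letter $t_h$ in $W_j$ is immediately preceded by a copy of $W_{h-1}$. To *run* a word is to make one iteration for each of its letters.

**Algorithm A** ($p=2$). Always use $v=g$. A *cycle* for a pattern runs $W_d$ and then makes one iteration with $t=t_{d+1}$. A *sweep* consists of one cycle for every pattern, in a fixed order. Repeat the sweep.

**Algorithm B** ($p=3$). Keep a vector $\xi$. Use $v=g+\xi$ if $\|\xi\|\le\|g\|/\ell$, and $v=g$ otherwise. Repeat the following cycle.

- **(B1)** Draw a pattern uniformly. Set $\xi=0$ and $\tau=32t_{d+1}$. Run $W_d$, and let $G$ be the gradient norm at the point reached.
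- **(B2)** For $\theta=\tau,\tau/2,\tau/4,\dots,\tau/4^\ell$, perform the following *stage*. Make one iteration with $t=0$. Add $\ell^{-3}G\sqrt{\theta/\tau}\,\zeta_\theta$ to $\xi$, where $\zeta_\theta$ is a new standard Gaussian vector. Run $W_j$, where $j$ counts those of $t_1,\dots,t_d$ that are at most $\theta$.
- **(B3)** Make one iteration with $t=t_{d+1}$.

The following quantities occur only in the analysis:

$$N=\ell^{3n+4},\quad \eta=N^{-3n-3},\quad \Gamma=\eta^{-2n-5},\quad \kappa_j=(30N)^j\eta,\quad \Delta=\frac{r\varepsilon}{\Gamma^2},\quad \tau^*=\frac{r}{\varepsilon\Gamma}.$$

The number of patterns, the length of a sweep of A and the length of a cycle of B are all at most $N$. As $\varepsilon\to0$ we have $N\kappa_n\to0$, while $N$, $1/\eta$ and $\Gamma$ are fixed powers of $\ell$.

A cycle or sweep is *poor* if the method does not stop during it and $\varphi$ decreases by less than $\Delta$. It then contains no long step, since a long step gains at least $r\varepsilon/2$.

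**Lemma 1.** If an iteration reaches (S2), then

$$r\langle H(x)s,s\rangle>\|g\|/5.\tag{2}$$

If $p=3$, then also

$$r\,|T(x)[s,s,s]|\le9\langle H(x)s,s\rangle.\tag{3}$$

**Proof:** Put $X=\frac r2\langle H(x)s,s\rangle$, and recall that $r^p<\|g\|$. For $p=2$, Taylor's formula and the failure of $r$ give $X>(0.99-\frac12-\frac16)\|g\|$, which implies (2).

For $p=3$ put $Y=-\frac{r^2}6T(x)[s,s,s]$. The Taylor remainder is at most $\alpha^4/24$, so the failures of $r$ and $-3r$ give

$$X+Y>0.44\|g\|,\qquad 3Y-X<0.88\|g\|.$$

Hence $X>0.11\|g\|$ and $-X<Y<3X$. ∎

We next describe the pattern that suits a given Hessian.

**Definition 3.** A *frame* $(B,\tau)$ consists of a power of two $\tau\in[1,1/\varepsilon]$ and a symmetric matrix $B$ whose nonzero eigenvalues have moduli in $[1/\tau,1]$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, $d$ of them positive, with orthonormal eigenvectors $e_i$. The *pattern of the frame* is given by

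$$\tfrac1{64}<t_j\lambda_j\le\tfrac1{32}\quad(j\le d),\qquad t_{d+1}=\tau/32.$$

For a fixed frame put $m_i=\max\{|\lambda_i|,1/\tau\}$ and $\hat v_i=\sqrt{m_i}\,\langle v,e_i\rangle$. Define

$$|v|_*^2=\sum_i\hat v_i^2,\qquad |v|_+^2=\sum_{\lambda_i\ge0}\hat v_i^2,\qquad U_j(v)^2=\sum_{i>j,\ \lambda_i\ge0}\hat v_i^2 .$$

Thus $\|v\|/\sqrt\tau\le|v|_*\le\|v\|$. For $0<\theta\le\tau$, let $y_\theta(v)$ be the vector with coordinates

$$\min\{1,1/(\theta m_i)\}\,\hat v_i\qquad(\lambda_i\ge0),$$

and put $\Psi_\theta(v)=\|y_\theta(v)\|$. Then $\Psi_\theta(v)\le|v|_+$ and $\Psi_\theta(v)\le\|v\|/\sqrt\theta$. We use three further terms.

- A vector $v$ is *admissible* if $\varepsilon/2\le\|v\|\le1$ and $|v|_*\le2|v|_+$.
- It is *$j$-settled* if $\sum_{i\le j}\hat v_i^2\le\kappa_j^2U_j(v)^2$. Every vector is 0-settled.
- A symmetric matrix $A$ is *close* if $|\langle(A-B)u,v\rangle|\le\eta|u|_*|v|_*$ for all $u,v$.

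The condition $\|A-B\|\le\eta/\tau$ suffices for closeness. If $A$ is close and $v'=v-tAv$, then

$$\hat v_i'=(1-t\lambda_i)\hat v_i+tm_ib_i,\qquad \|b\|\le\eta|v|_*.\tag{4}$$

**Lemma 2.** Let $H_0$ be symmetric with $\|H_0\|\le1$, and let $\eta^{-n-1}\le\bar\tau\le1/\varepsilon$. There is a frame with $\eta^{n+1}\bar\tau\le\tau\le\bar\tau$ and $\|H_0-B\|\le\eta/(3\tau)$. Here $B$ is obtained from $H_0$ by replacing the eigenvalues of modulus less than $1/\tau$ by zero.

**Proof:** Choose powers of two $q\in[3/\eta,6/\eta)$ and $\tau_0\in(\bar\tau/2,\bar\tau]$. The intervals $(1/(q\tau),1/\tau)$ for $\tau=\tau_0q^{-i}$, $0\le i\le n$, are disjoint. One of them contains no modulus of an eigenvalue, and we take the corresponding $\tau$. ∎

**Lemma 3.** Fix a frame and its pattern. Let $1\le j\le d$ and $t_j\le\theta\le\tau$. Let $v$ be admissible and $(j-1)$-settled, let $A$ be close, and put $v'=v-t_jAv$. Then

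$$t_j|v|_*^2\le\|v\|^2/3,\qquad t_j|v|_*\le3\theta\,\Psi_\theta(v),\tag{5}$$

$$\|y_\theta(v')-\Lambda y_\theta(v)\|\le4\kappa_{j-1}\Psi_\theta(v),\tag{6}$$

where $\Lambda$ is diagonal with entries $1-t_j\min\{\lambda_i,\lambda_j\}\in[31/32,1]$.

**Proof:** Write $U=U_{j-1}(v)$. The assumptions give $|v|_*\le3U$. For the indices that occur in $U$ we have $t_jm_i\le1/32$. Therefore $t_jU^2\le\|v\|^2/32$ and $(t_j/\theta)U\le\Psi_\theta(v)$. This proves (5).

For every $i$, the weight $\min\{1,1/(\theta m_i)\}$ multiplied by $t_jm_i$ is at most $t_j/\theta$. So the last term of (4) contributes at most $(t_j/\theta)\,3\eta U$ to the left side of (6). Replacing $\lambda_i$ by $\lambda_j$ for $i<j$ contributes at most $(t_j/\theta)\kappa_{j-1}U$. Since $\eta\le\kappa_{j-1}$, (6) follows. ∎

**Lemma 4.** Fix a frame and its pattern, and let $a_0,\dots,a_{K-1}$ be the letters of $W_j$. Suppose that $v_0,\dots,v_K$ are admissible and $v_{k+1}=v_k-a_kA_kv_k$, with every $A_k$ close. Then $v_K$ is $j$-settled.

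**Proof:** We use induction on $j$, the case $j=0$ being trivial. By the induction hypothesis, each letter $t_h$ is applied to an $(h-1)$-settled vector, and $v_K$ is $(j-1)$-settled. Thus (6) holds at every step with $\theta=t_j$, and its relative error is at most $4\kappa_{j-1}$.

Split $y_\theta(v_k)$ into the parts with $i\le j$ and with $i>j$. Put $\mu_k=1-a_k\lambda_j$. At step $k$ the entries of $\Lambda$ are at most $\mu_k$ on the first part and at least $\mu_k$ on the second. Let $P_k$ and $Q_k$ be the norms of the two parts, divided by $\mu_0\cdots\mu_{k-1}$. Let $S$ be the largest of all the $P_k$ and $Q_k$. Then

$$P_{k+1}\le P_k+6\kappa_{j-1}S,\qquad Q_{k+1}\ge Q_k-6\kappa_{j-1}S .$$

The letter $t_j$ occurs $\ell^2$ times, so $\mu_0\cdots\mu_{K-1}\le e^{-\ell^2/64}$. Admissibility gives $P_0\le1$ and $\Psi_\theta(v_K)\ge|v_K|_+/\tau\ge\varepsilon^{5/2}/4$. Hence $S\ge1/\eta$ for small $\varepsilon$.

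With $\beta=6N\kappa_{j-1}$, it follows that $P_k\le2\beta S<S$ for all $k$. So $S$ is one of the $Q_k$, and $Q_K\ge(1-\beta)S$. The coordinates $i\ge j$ have weight 1 in $y_\theta$, so $v=v_K$ satisfies $|\hat v_j|\le3\beta U_j(v)$. Since $v$ is $(j-1)$-settled,

$$\sum_{i\le j}\hat v_i^2\le\kappa_{j-1}^2U_j(v)^2+2\hat v_j^2\le(5\beta)^2U_j(v)^2=\kappa_j^2U_j(v)^2.\qquad∎$$

The next lemma shows that a poor cycle with the right pattern obeys these recursions. For Algorithm A we read $\xi=0$.

**Lemma 5.** Let a poor cycle start at $\bar x$ and use the pattern of a frame $(B,\tau)$. Suppose that $H(x)$ is close throughout

$$\Omega=\{x:\ \|x-\bar x\|\le Nr,\ |x-\bar x|_*\le2N\sqrt\Delta\}.$$

For Algorithm B, suppose also that $\|\zeta_\theta\|\le\ell$ in all stages. Then:

(a) In every iteration $x\in\Omega$, the vector $v$ equals $g+\xi$ and is admissible, and the new point is $x-tv$. The step changes $g+\xi$ into $v-tAv$, with $A$ close.

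(b) $\tau<\eta^{n+1}\tau^*$.

(c) For Algorithm B, let $\omega=U_d(g)$ at the end of (B1). Then $G/3\le\omega\sqrt\tau\le G$. Moreover $\Psi_\theta(v)\le1.1\omega$ during the word of stage $\theta$, and $|v|_+\le1.1\omega$ in (B3).

**Proof:** We use induction on the iterations. Suppose that $k<N$ of them have been made and that $|x-\bar x|_*\le2k\sqrt\Delta$. There are no long steps, so $\|x-\bar x\|\le kr$ and $x\in\Omega$.

By (2), $\|g\|<5r$ and $\langle H(x)v,v\rangle>0$. Closeness gives

$$\sum_{\lambda_i<0}\hat v_i^2\le|v|_+^2+\eta|v|_*^2 ,$$

so $v$ is admissible. Suppose for the moment that

$$t|v|_*^2\le\|v\|^2/3.\tag{7}$$

Put $\alpha^*=4\Delta/\|g\|$, which is at most $r$. For $0\le\alpha\le\min\{t\|v\|,\alpha^*\}$, (7) gives $|\alpha s|_*^2\le\alpha\|v\|/3\le2\Delta$. The segment from $x$ to $x-\alpha s$ therefore lies in $\Omega$, and

$$\varphi(x)-\varphi(x-\alpha s)\ge0.99\,\alpha\|g\|-\tfrac{1+\eta}2|\alpha s|_*^2\ge\tfrac12\alpha\|g\|.$$

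So all these $\alpha$ pass. If $t\|v\|>\alpha^*$, then (S2) returns a step of length at least $\alpha^*/2$. This gains at least $\Delta$, which is impossible. Hence

$$t\|v\|\,\|g\|\le4\Delta,\tag{8}$$

the step $\alpha=t\|v\|$ is taken, and the bound on $|x-\bar x|_*$ persists. The matrix $A$ is the average of $H$ over the segment, so it is close.

It remains to verify (7) and the equality $v=g+\xi$ at each iteration. As long as this equality holds, Lemma 4 and (5) give (7) for all letters of the words. For $t=0$, (7) is trivial. After the first word $W_d$, the vector $v$ is $d$-settled, so

$$\|v\|/\sqrt\tau\le|v|_*\le3U_d(v)\le3\|v\|/\sqrt\tau .$$

This gives (7) for the last iteration of a cycle of A. For B it gives the first assertion of (c), and $|v|_+\le(1+\kappa_n)\omega$ at the beginning of (B2).

Now consider stage $\theta$ of B.

- The increment of $\xi$ has norm at most $3\ell^{-2}\omega\sqrt\theta$. It changes $\Psi_\theta(g+\xi)$ and $U_d(g+\xi)$ by at most $3\ell^{-2}\omega$.
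- By (6), each letter multiplies $\Psi_\theta(v)$ by at most $1+4\kappa_n$. By (4) and (5), it changes $U_d(v)$ by at most $t\eta|v|_*/\tau\le3\eta\Psi_\theta(v)$.
- After the word $W_j$, the vector $v$ is $j$-settled. All indices in $U_j$ satisfy $\theta m_i\le1$, so $|v|_+\le(1+\kappa_n)\Psi_\theta(v)$.

There are $2\ell+1$ stages and at most $N$ letters. For small $\varepsilon$, these estimates give the remaining bounds of (c), as well as $U_d(g+\xi)\ge0.9\omega$ throughout. Consequently

$$\|g+\xi\|\ge0.9\,\omega\sqrt\tau\ge0.3\,G,\qquad \|\xi\|\le4\ell^{-2}G .$$

Thus $\|\xi\|\le\|g\|/\ell$, and the next iteration again uses $v=g+\xi$. In (B3) we have $t|v|_*^2\le\frac\tau{32}(2.2\omega)^2\le\|v\|^2/3$. This completes the induction.

Finally, apply (8) to the last iteration, where $t=\tau/32$. It gives $\tau\le256\Delta/\varepsilon^2=256\tau^*/\Gamma$, and (b) follows. ∎

**Theorem 1.** There is $c=c(n)=O(n^3)$ such that, for every problem in $\mathcal C_2$ and every $\varepsilon\le\varepsilon_0(n)$, Algorithm A finds a point with $\|g\|\le\varepsilon$ within

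$$\bigl(1+(\varphi(x_0)-\varphi_*)\,\varepsilon^{-3/2}\bigr)\,\ell^{c}$$

iterations. Every step is a nonnegative multiple of $-g$, satisfies (1) with $\sigma(t)=t/2$, and crosses no ridge.

**Proof:** Suppose that a sweep starting at $z$ is poor. Apply Lemma 2 to $H(z)$ with $\bar\tau=\tau^*=1/(r\Gamma)$. One cycle of the sweep uses the pattern of the resulting frame, and it starts within $Nr$ of $z$. On the corresponding set $\Omega$,

$$\|H(x)-B\|\le2Nr+\frac\eta{3\tau}\le\frac\eta\tau .$$

Lemma 5(b) now contradicts $\tau\ge\eta^{n+1}\tau^*$. So no sweep is poor, and the number of iterations is at most $N(1+(\varphi(x_0)-\varphi_*)/\Delta)$.

For the last assertion, consider $\psi(a)=(\varphi(x-as)-\varphi(x))/a$ on $(0,r]$. It differs by at most $\varepsilon/6$ from an affine function whose value at zero is $-\|g\|$. If $\alpha>0$ passes, then $\psi(\alpha)\le-\|g\|/2$. Hence $\psi\le-\|g\|/2+\varepsilon/3<0$ on $(0,\alpha]$. ∎

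For $p=3$ the Hessian may change too quickly for this argument. We show that in this case the last direction of the cycle is likely to violate (3), so that a long step is taken.

**Theorem 2.** There is $c=c(n)=O(n^3)$ such that, for every problem in $\mathcal C_3$ and every $\varepsilon\le\varepsilon_0(n)$, Algorithm B finds a point with $\|g\|\le\varepsilon$ after an expected number of at most

$$\bigl(1+(\varphi(x_0)-\varphi_*)\,\varepsilon^{-4/3}\bigr)\,\ell^{c}$$

iterations. Every step satisfies (1) with $\sigma(t)=t/2$, and lies on a line making an angle of at most $\arcsin(1/\ell)$ with the gradient line.

**Proof:** The last assertion holds by construction. We show that for every starting point $\bar x$ of a cycle, some pattern makes the cycle poor with probability at most $1/2$. Each cycle is then not poor with conditional probability at least $1/(2N)$. So the expected number of iterations is at most $2N^2(1+(\varphi(x_0)-\varphi_*)/\Delta)$, as required.

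*Choice of the pattern.* Write $T=T(\bar x)$. Taylor's formula for $H$ on the unit ball gives $\|T\|\le3$. For real $\tau\ge1$, define $|\cdot|_*$ from the eigenvalues and eigenvectors of $H(\bar x)$, and put

$$\chi(\tau)=\max\{|T[u,u',u'']|:\ |u|_*,|u'|_*,|u''|_*\le1\}.$$

For $k\ge1$ we have $\chi(\tau)\le\chi(k\tau)\le k^{3/2}\chi(\tau)$. Also $\chi(\tau)\le3\tau^{3/2}$. Recall that now $\tau^*=1/(r^2\Gamma)$, and let $\bar\tau$ be the largest number in $[1,\tau^*]$ with

$$\chi(\bar\tau)\le\chi_0:=\frac{\eta}{6N\sqrt\Delta}=\frac{\eta\Gamma}{6Nr^2}.$$

Then $\bar\tau\ge1/r$, so Lemma 2 applies to $H(\bar x)$ and $\bar\tau$. Take the resulting frame $(B,\tau)$ and its pattern. The norm $|\cdot|_*$ of this frame is the one used in $\chi(\tau)$. For $x\in\Omega$,

$$H(x)-B=(H(\bar x)-B)+T[x-\bar x]+E,\qquad\|E\|\le\tfrac12(Nr)^2\le\frac\eta{3\tau}.$$

Each of the three terms contributes at most $\eta/3$ in the definition of closeness. So $H$ is close on $\Omega$.

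By Markov's inequality, the probability that some $\|\zeta_\theta\|$ exceeds $\ell$ is at most $(2\ell+1)n/\ell^2\le1/4$. Let $\mathcal E$ be the event that the cycle is poor and all $\|\zeta_\theta\|\le\ell$. It suffices to prove $\Pr(\mathcal E)\le1/4$.

If $\bar\tau=\tau^*$, then $\mathcal E$ is empty by Lemma 5(b). Otherwise $\chi(\bar\tau)=\chi_0$, and

$$\chi(\tau)\ge\eta^{3(n+1)/2}\chi_0\ge\frac1{\eta r^2}.\tag{9}$$

We may assume that $\mathcal E$ is nonempty. The numbers $G$ and $\omega$ of Lemma 5(c) are then positive, and they do not depend on the $\zeta_\theta$.

*The last direction nearly annihilates the cubic form.* On $\mathcal E$, consider iteration (B3). By (3), closeness, and $|s|_*\ge\tau^{-1/2}\ge r\sqrt\Gamma$,

$$|T[s,s,s]|\le\frac{10|s|_*^2}r+Nr\le\frac{|s|_*^3}{r^2}.$$

Define a cubic form by $F(\hat u)=T[u,u,u]/\chi(\tau)$. Its trilinear form has Euclidean norm 1. By (9) and Lemma 5, the vector $w=\hat v/\omega$ in (B3) satisfies

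$$\|w\|\le2.2,\qquad|F(w)|\le11\eta.\tag{10}$$

*The last direction is spread out.* For each $i$, let $\theta_i$ be the largest stage parameter with $\theta_im_i\le1/(2N)$. It exists because the last parameter is at most $\varepsilon$. Since $\tau m_i\ge1$, we also have $\theta_im_i>1/(4N)$.

For all outcomes, define $Z_i$ as follows. Start with the coordinate $\hat v_i$ of $g+\xi$ just before $\xi$ is changed in stage $\theta_i$; use zero if the method has stopped. From there to the end of (B2), add the corresponding coordinate of each increment of $\xi$, and multiply by $1-t\lambda_i$ for each letter $t$. Divide the result by $\omega$.

All these letters satisfy $t\le\theta_i$, so $\sum t|\lambda_i|\le1/2$. Every partial product of the multipliers therefore lies in $[1/2,2]$. On $\mathcal E$, (4), (5) and Lemma 5(c) bound the term omitted at each letter by

$$tm_i\eta|v|_*\le3.3\,\theta_im_i\eta\omega\le2\eta\omega/N .$$

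Hence $|Z_i-w_i|\le4\eta$ on $\mathcal E$. By (10), $\mathcal E$ implies

$$\|Z\|\le3,\qquad|F(Z)|\le C\eta,\tag{11}$$

where $C$ denotes constants depending only on $n$.

The variables $\langle\zeta_\theta,e_i\rangle$ are independent standard Gaussians. Condition on all of them except $z_i=\langle\zeta_{\theta_i},e_i\rangle$, $1\le i\le n$. Then $Z_i$ equals $c_iz_i$ plus a function of those $z_h$ with $\theta_h>\theta_i$. The coefficient is not random, and

$$c_i\ge\frac{G\sqrt{m_i\theta_i}}{2\ell^3\omega\sqrt\tau}\ge\frac1{4\ell^3\sqrt N}\ge\frac1N .$$

Revealing the $z_i$ in order of decreasing $\theta_i$ shows that $Z$ has a density bounded by $N^n$.

By polarization there is a unit vector $u$ with $|F(u)|\ge2/9$. On every line parallel to $u$, the form $F$ is a cubic polynomial with leading coefficient $F(u)$. So $|F|\le C\eta$ only within distance $C\eta^{1/3}$ of one of its three complex roots. The set (11) therefore has volume at most $C\eta^{1/3}$, and

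$$\Pr(\mathcal E)\le CN^n\eta^{1/3}=C/N\le1/4.\qquad∎$$

## 3. CURVED AND SINGULAR VALLEYS

The test functions of [8] are of two kinds: Rosenbrock's curved valley and Powell's singular function. The first kind leads to a lower bound. Jarre [11] also uses a winding valley to force many segments in a descent path.

**Theorem 3.** Let $p\in\{2,3\}$, $n\ge2$ and $0<\delta<1$. There is $c_\delta>0$ such that, for all small $\varepsilon$, some problem in $\mathcal C_p$ with $\varphi(x_0)-\varphi_*\le1$ has the following property. Every sequence from $x_0$ whose steps satisfy (1) with $\sigma(t)=\delta t$ and cross no ridge has

$$\|g(x_k)\|>\varepsilon\qquad\text{for all }k\le c_\delta\,\varepsilon^{-(p+1)/p}.$$

The directions are arbitrary.

**Proof:** Let $n=2$. Additional variables on which $\varphi$ does not depend only make (1) harder to satisfy. Put $\psi(z)=\sqrt{1+z^2}-1$ and

$$\Phi(u,y)=h(u)+V(u,y),\qquad V(u,y)=K\psi(y-\sin u).$$

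Here $h(u)=-2u$ for $u\le M$, and $h$ is constant for $u\ge M+1$. In between, $h'$ increases from $-2$ to $0$ with a fixed smooth profile.

By periodicity and compactness, there is $z_0>0$ such that every segment of length 1 contains a point with $|y-\sin u|\ge z_0$. Choose $K=K(\delta)$ so large that $K\psi(z_0)>5$, and that $K|\psi'(z)|<2/\delta$ implies $K\psi(z)\le1$.

Consider a sequence for $\Phi$ that starts at the origin and satisfies the two conditions of the theorem. We claim that $V\le3$ at all iterates and that all steps are shorter than 1. Suppose that $V\le3$ at the current point. The step crosses no ridge and $h$ is 2-Lipschitz, so $V\le3+2a$ at distance $a$ along it. By the choice of $K$, its length is less than 1. There are now two cases.

- If $\|\nabla\Phi\|\ge2/\delta$ at the current point, then (1) shows that $V$ does not increase.
- Otherwise $V\le1$ at the current point, and so $V\le3$ at the next one.

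This proves the claim. Thus $u\le M$ for the first $M$ steps. In that region $\Phi_u+\Phi_y\cos u=-2$, so $\|\nabla\Phi\|\ge\sqrt2$.

Let $C_\delta$ bound the derivatives of $\Phi$ of orders 2, 3 and 4. Set

$$R=(C_\delta\varepsilon)^{1/p},\qquad M=\frac1{4\varepsilon R},\qquad\varphi(x)=\varepsilon R\,\Phi(x/R),\qquad x_0=0 .$$

For small $\varepsilon$ this problem belongs to $\mathcal C_p$, and $\varphi(x_0)-\varphi_*\le\varepsilon R(2M+2)\le1$. Both conditions on the steps are invariant under this scaling, and gradients are multiplied by $\varepsilon$. ∎

Algorithm A belongs to the class covered by Theorem 3, so its exponent is optimal in that class. The steps of Algorithm B may cross ridges. For $p=3$ the theorem therefore says only that no method of this class has a better exponent than B.

For singular minima, Theorem 2 gives a nearly linear rate.

**Corollary.** Let a problem in $\mathcal C_3$ satisfy $\varphi-\varphi_*\le C\|g\|^{4/3}$ on the level set of $x_0$. Run Algorithm B with tolerances $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$, starting each run at the preceding output. The expected total number of iterations needed to reach $\|g\|\le\varepsilon$ is $O(\log^{c+1}(1/\varepsilon))$.

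**Proof:** Apart from the first, a run with tolerance $\varepsilon'$ starts with $\varphi-\varphi_*\le C(2\varepsilon')^{4/3}$. By Theorem 2 its expected length is $O(\log^c(1/\varepsilon'))$. There are $O(\log(1/\varepsilon))$ runs. ∎

The corollary applies to the families (II) and (III) of [8], after division by a constant. They are convex quartic polynomials with minimum $\varphi(0)=0$, and $\|x\|^4\le C\varphi(x)$ on their compact level sets. Convexity gives $\varphi\le\|g\|\,\|x\|$, from which the hypothesis follows.

Davis, Drusvyatskiy and Jiang [7] obtained local nearly linear convergence under fourth-order growth, using exact gradient directions and Polyak steps. The corollary perturbs the directions, but it is monotone and needs no information about $\varphi_*$.

## 4. CONCLUSION

In fixed dimension, a change of the step-length algorithm lowers the complexity exponent of steepest descent from 2 to $3/2$ on the class $\mathcal C_2$. This is optimal among methods that satisfy (1) with a linear forcing function and cross no ridges. On $\mathcal C_3$, a vanishing random perturbation and one backward trial step lower the exponent to $4/3$ in expectation.

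The results are asymptotic. The logarithmic factors are very large, and we make no claim of practical efficiency. We do not know whether the exponent $4/3$ can be reached with exact gradient directions and forward steps only.

## REFERENCES

[1] Adil, D., Bullins, B., Sidford, A., and Zhang, C., "Balancing gradient and Hessian queries in non-convex optimization", preprint, 2025.

[2] Altschuler, J.M., and Parrilo, P.A., "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization", *Mathematical Programming*, 2025.

[3] Anandkumar, A., and Ge, R., "Efficient approaches for escaping higher order saddle points in non-convex optimization", *Conference on Learning Theory*, 2016.

[4] Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., and Toint, Ph.L., "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models", *Mathematical Programming*, 163 (2017) 359-368.

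[5] Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A., "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions", *International Conference on Machine Learning*, 2017.

[6] Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization", *SIAM Journal on Optimization*, 20 (2010) 2833-2852.

[7] Davis, D., Drusvyatskiy, D., and Jiang, L., "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth", arXiv:2409.19791.

[8] Djuranović-Miličić, N.I., "A modified step-length algorithm in nonlinear programming", *Yugoslav Journal of Operations Research*, 10 (2000) 257-268.

[9] Gear, C.W., and Kevrekidis, I.G., "Telescopic projective methods for parabolic differential equations", *Journal of Computational Physics*, 187 (2003) 95-109.

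[10] Gratton, S., Sim, C.-K., and Toint, Ph.L., "Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$", arXiv:2408.09124.

[11] Jarre, F., "On Nesterov's smooth Chebyshev-Rosenbrock function", *Optimization Methods and Software*, 28 (2013) 478-484.

[12] Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H., "Big-step-little-step: Efficient gradient methods for objectives with multiple scales", *Conference on Learning Theory*, 2022.

[13] Nesterov, Yu., and Polyak, B.T., "Cubic regularization of Newton method and its global performance", *Mathematical Programming*, 108 (2006) 177-205.

[14] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization", arXiv:2612.42959.
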